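# WHEN DOES LAPLACIAN EIGENVECTOR CASCADING CONVERGE? A FOURTH-POWER LAW

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The double cascade of Mike and Perea chooses bases of graph Laplacian eigenspaces across scales, by projecting the basis at each level of a cover tree onto the eigenspace at the next level. We ask whether these bases converge when the eigenspaces do. For data distributed smoothly on a closed manifold of dimension at least two, let $\theta_i$ be the ratio of cell size to kernel radius at level $i$. The eigenspaces converge whenever $\theta_i\to0$. We prove that the cascade converges to a basis on every cover tree if and only if $\sum_i\theta_i^4<\infty$. When the series diverges, the choice of cell representatives alone can make the cascaded basis follow, up to scale, any prescribed smooth path in the special linear group of the limiting eigenspace. The vectors can rotate forever, or all align with one eigenfunction. The same threshold governs sequential Procrustes alignment.

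**Keywords** Cover Tree · Eigenvector Cascading · Graph Laplacian · Holonomy · Homogenization

## 1 Introduction

An eigensolver returns an arbitrary basis of a repeated eigenspace, so spectral coordinates computed at two resolutions need not resemble each other. Mike and Perea [14] address this with the *double cascade*. A basis is chosen on a coarse graph, pulled back to the next finer graph, projected onto the corresponding eigenspace, and so on. In their experiments the resulting vectors appear to converge together with the eigenspaces.

The cascade has memory, however. Its output depends on every level it has passed through, and small distortions can accumulate. We determine exactly how fast the graphs must become denser to prevent this, and we describe what can happen otherwise.

### 1.1 Prior Work

The stability theory of [14] compares two consecutive levels. Its bound contains the relative change in kernel radius, which does not tend to zero along a cover tree. For the limit of infinite depth, [14] appeals to spectral convergence [3].

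For weighted nets with cell size $h$ and kernel radius $r$, Burago, Ivanov and Kurylev [6] bound the errors in eigenvalues and eigenvectors by $O(h/r+r)$. García Trillos, Gerlach, Hein and Slepčev [10] extend this approach to densities, general kernels and the random walk Laplacian. Sharper rates are known for independent samples [7, 9, 11]. These results treat one graph at a time, and they identify eigenvectors only up to a change of basis in each eigenspace. That change of basis is our subject.

Repeated projection is a discrete form of Kato's parallel transport [13], whose holonomy is the Berry–Wilczek–Zee phase [4, 17]; see [19] for recent numerical analysis. Steering a state by loops of eigenspaces is the idea of holonomic quantum computation [18]. Holonomy has also been studied for time-varying spectral embeddings [8] and for Hodge zero modes [12]. In those works the operator depends on external parameters. Here the data distribution is fixed, and the loops are produced by discretization error.

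We borrow three further ideas: estimating residuals in a dual energy norm, as in [9, 11]; the Aubin–Nitsche duality argument [2]; and small-amplitude homogenization [16].

### 1.2 Our Contribution

Let $\theta_i=h_i/r_i$, and assume $\theta_i\to0$.

If $\sum\theta_i^4<\infty$, the cascade converges on every cover tree to a basis of the limiting eigenspace, with an explicit error bound (Thm. 1). The exponent arises in two steps. A collapse tilts the eigenspace by $O(\theta^2)$, and a projection distorts the basis by the square of the tilt. First-order bounds such as those of [6] would lead at best to the condition $\sum\theta_i^2<\infty$.

Our main result is a strong converse (Thm. 2). Suppose $\sum\theta_i^4=\infty$, and take any nonzero eigenvalue on any of our manifolds. We fix all cells, masses and radii, and choose only the point representing each cell. This freedom suffices to send the cascaded vectors to zero while steering their directions along an arbitrary smooth path. Replacing projection by Procrustes alignment does not move the threshold (Cor. 2).

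In terms of cost, suppose that a graph with $N$ vertices on a $d$-manifold has about $(\log N)^s$ neighbors per vertex. Every $s>0$ makes the eigenspaces converge. Convergence of the cascade to a basis is guaranteed exactly when $s>d/4$ (Cor. 1).

## 2 Multiscale Graphs on a Manifold

Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$, with distance $|xy|$. The data are described by a probability measure $\mu=\rho\,\mathrm{vol}$, where $\rho$ is smooth and positive.

### 2.1 Cover Trees

We use the cover trees of [5, 14] with a general constant, and we number the levels from coarse to fine.

**Definition 2.1.** A *cover tree* with constant $h_0$ is a sequence of Borel maps $T_i:\mathcal M\to\mathcal M$ with finite images $C_i$ such that:

- (nesting) $C_i\subset C_{i+1}$, the map $T_i$ fixes $C_i$, and $T_i=\pi_i\circ T_{i+1}$ for a *parent map* $\pi_i:C_{i+1}\to C_i$;
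- (cover) $T_i$ moves each point by at most $h_i=h_02^{-i}$;
- (separation) distinct points of $C_i$ are at least $2^{-i}/h_0$ apart.

Each $x\in C_i$ *represents* the *cell* $T_i^{-1}(x)$, whose mass $m_i(x)=\mu(T_i^{-1}(x))$ is assumed positive.

A *schedule* is a sequence of radii $r_i$ whose ratios $r_{i+1}/r_i$ stay in a compact subset of $(0,1)$. We put $\theta_i=h_i/r_i$. Consecutive $\theta_i$ are comparable, and every positive power of $r_i$ is summable.

**Example 1 (Signed dyadic trees).** Triangulate $\mathcal M$ smoothly, and split each simplex into $d+1$ cubes according to the largest barycentric coordinate. Parametrize each cube diffeomorphically by $[0,1]^d$. The cells of level $i$ are the dyadic subcubes of side $2^{-i}$, with boundaries assigned consistently. A cell with center $c$ is represented by $c+2^{-i}\varepsilon/6$, for a *sign* $\varepsilon\in\{\pm1\}^d$.

The child containing this point inherits it, and so has sign $-\varepsilon$. We give the opposite child the sign $\varepsilon$. The signs of the other $2^d-2$ children are *free*. Every choice of free signs gives a cover tree, with the same constant $h_0$.

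On the flat square $2$-torus, level $i$ is $\frac232^{-i}$-separated and each child is within $\frac{\sqrt{10}}62^{-i}$ of its parent. Taking $0.6$ as the unit of length, these trees satisfy the axioms of [5, 14] with the original constants.

### 2.2 Graph Laplacians and the Double Cascade

We use the cone kernel implemented in [14]. On $\mathbb R^d$, let $K(z)$ be the multiple of $\max(1-|z|,0)$ with integral one, and put $\sigma=\int z_1^2K$. Viewing $K$ as a radial function, let $k_r(x,y)=r^{-d}K(|xy|/r)$.

Level $i$ has edge weights $W(x,y)=m_i(x)m_i(y)k_{r_i}(x,y)$ and degree matrix $D$. The debiasing term of [14] vanishes because $\mu$ has no atoms. The rescaled random walk Laplacian and its continuum counterpart are
$$A_i=\frac2{\sigma r_i^2}(I-D^{-1}W),\qquad \Delta f=-\rho^{-2}\operatorname{div}(\rho^2\nabla f).$$
The operator $\Delta$ is self-adjoint for $\langle f,g\rangle=\int fg\rho^2\,d\mathrm{vol}$, whose norm we write $\|\cdot\|$.

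Fix an eigenvalue $\lambda$ of $\Delta$, with eigenspace $E$ of dimension $m$ and orthogonal projector $P$. Let $\mathcal I_\lambda$ be the interval of numbers in $[0,\infty)$ for which $\lambda$ is a nearest eigenvalue of $\Delta$. Let $Q_i$ be the spectral projector of $A_i$ for $\mathcal I_\lambda$, and let $E_i$ be its range. By Prop. 3.4 below, these spaces are the eigenvalue clusters at fine levels.

We identify a function $\psi$ on $C_i$ with $\psi\circ T_i\in L^2(\mathcal M)$. Pullback by a parent map then becomes the identity.

**Definition 2.2.** The *double cascade* of a basis $w_1^{i_0},\dots,w_m^{i_0}$ of $E_{i_0}$ is given by $w_j^{i+1}=Q_{i+1}w_j^i$.

This is Algorithm 2 of [14], with spectral projectors as specified after Corollary 1 there. We always take $i_0$ large, depending only on $\mathcal M,\rho,\lambda,h_0$ and the schedule. Constants may depend on the same data.

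## 3 Stability of the Cascade

### 3.1 The Effect of One Collapse

We work at one level and drop its index, assuming that $\theta$ and $r$ are small. Integrals over $\mathcal M$ are against $\mu$ unless stated otherwise. Write $\bar f=f\circ T$, and for $\varphi,\psi\in L^2$ define
$$\mathcal E(\varphi,\psi)=\frac1{\sigma r^2}\iint k(Tx,Ty)(\varphi(x)-\varphi(y))(\psi(x)-\psi(y)),$$
$$\mathcal N(\varphi,\psi)=\iint k(Tx,Ty)\varphi(x)\psi(x).$$
Put $\|\psi\|_*^2=\mathcal E(\psi,\psi)+\mathcal N(\psi,\psi)$ and $\mathcal E_\lambda=\mathcal E-\lambda\mathcal N$. The form $\mathcal N$ is comparable to $\langle\cdot,\cdot\rangle$, and $\|\bar f\|_*\le C\|f\|_{C^1}$.

Extend $A$ to $L^2$ by letting it act as $2/(\sigma r^2)$ on functions with mean zero on every cell (compare [14, Lemma 3.13]). Then $\mathcal E(\varphi,\psi)=\mathcal N(A\varphi,\psi)$, and $Q$ is orthogonal for both forms. We write $E_T$ for its range.

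**Lemma 3.1.** *Let $\mathcal D_s(\psi)=r^{-d-2}\iint_{|xy|\le s}(\psi(x)-\psi(y))^2$. For fixed $L\ge2$, the quantities $\mathcal D_{Lr}(\psi)$ and $\mathcal E(\psi,\psi)$ are comparable. Moreover, for $\Lambda>0$,*
$$\|1_{(\Lambda,\infty)}(\Delta)\psi\|\le C(r+\Lambda^{-1/2})\|\psi\|_*.$$

*Proof.* We have $c\mathcal D_{r/2}\le\mathcal E\le C\mathcal D_{2r}$. If $|xy|\le3s/2$, the ball of radius $s/4$ about a midpoint is within distance $s$ of both $x$ and $y$. Averaging the triangle inequality over this ball gives $\mathcal D_{3s/2}\le C\mathcal D_s$. This proves the first claim.

Let $\tilde\psi(x)=\int k(x,y)\psi(y)\big/\int k(x,y)$. Almost everywhere,
$$|\psi-\tilde\psi|(x)+r|\nabla\tilde\psi|(x)\le Cr^{-d}\int_{B(x,r)}|\psi(y)-\psi(x)|.$$
Thus $\|\psi-\tilde\psi\|\le Cr\|\psi\|_*$ and $\|\tilde\psi\|_{H^1}\le C\|\psi\|_*$, which give the second claim. □

For smooth $f,g$ put
$$J_f(x,y)=\frac{k(x,y)}{\sigma r^2}(f(x)-f(y)),\qquad \Phi_{fg}(x,y)=J_f(x,y)(g(x)-g(y)).$$
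Taylor expansion gives
$$\begin{aligned}\int k(x,\cdot)&=\rho(x)+O(r),\\ 2\int J_f(x,\cdot)&=(\rho\Delta f)(x)+O(r\|f\|_{C^3}),\\ \int\Phi_{fg}(x,\cdot)&=(\rho\nabla f\cdot\nabla g)(x)+O(r\|f\|_{C^2}\|g\|_{C^2}).\end{aligned}\tag{1}$$

By *$r$-coordinates* at $x_0$ we mean normal coordinates divided by $r$, used on a fixed bounded set. In these coordinates $d\mu=\rho(x_0)r^d(1+O(r))\,dz$, and $Tz=z+\theta v(z)$ with $|v|\le2$. Set
$$\Psi_p(z)=(p\cdot z)K(z),\qquad \Psi_{pp'}(z)=(p\cdot z)(p'\cdot z)K(z).$$
Take $p=\nabla f(x_0)$ and $p'=\nabla g(x_0)$. Since $K$ is Lipschitz,
$$r^dk\approx K(z-z'),\qquad \sigma r^{d+1}J_f\approx\Psi_p(z-z'),\qquad \sigma r^d\Phi_{fg}\approx\Psi_{pp'}(z-z').\tag{2}$$
The errors are $O(r)$ times the $C^2$ norms of the functions involved.

For any kernel $\Phi$ define the mixed difference
$$\square\Phi(x,y)=\Phi(Tx,Ty)-\Phi(Tx,y)-\Phi(x,Ty)+\Phi(x,y).$$
Let $\varpi(z)=1$ within distance $10\theta$ of the origin or the unit sphere. Let $\varpi(z)=\theta/|z|$ elsewhere in $B(0,2)$, and $\varpi=0$ outside that ball. Then $0\le\varpi\le1$ and $\int\varpi\le C\theta$.

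If $\Psi$ is a polynomial times $K$, the oscillation of $\nabla\Psi$ on $B(z,5\theta)$ is at most $C\varpi(z)$. Consequently the kernel $\Psi(z-z')$ satisfies
$$|\square\Psi|\le C\theta\,\varpi(z-z').\tag{3}$$

Define the mass defect and the residual by
$$n(x)=\rho(x)^{-1}\int\square k(x,\cdot),\qquad R_f(\psi)=\mathcal E(\bar f,\psi)-\langle\Delta f,\psi\rangle.$$

**Lemma 3.2.** *We have $\|n\|_\infty\le C(\theta^2+r)$, and:*

1. $\mathcal N(\varphi,\psi)=\langle(1+n)\varphi,\psi\rangle+O(r\|\varphi\|_*\|\psi\|_*)$.
2. $|R_f(\psi)|\le C(\theta\|f\|_{H^1}+r\|f\|_{C^3})\|\psi\|_*$.
3. $R_g(\bar f)=\iint\square\Phi_{fg}+O(r\|f\|_{C^3}\|g\|_{C^3})$. *In particular,* $|R_g(\bar f)|\le C(\theta^2\|f\|_{H^1}\|g\|_{H^1}+r\|f\|_{C^3}\|g\|_{C^3})$.

*Proof.* The bound on $n$ follows from (2) and (3).

For part 1, write
$$k(Tx,Ty)=k(Tx,y)+\square k+[k(x,Ty)-k(x,y)].$$
By (1), the first two terms give $\langle(1+n)\varphi,\psi\rangle$ within the stated error. The bracket has integral $O(r)$ in $x$. In its contribution we may therefore replace $(\varphi\psi)(x)$ by $(\varphi\psi)(x)-(\varphi\psi)(y)$. Cauchy–Schwarz and Lemma 3.1 bound the result by $Cr\|\varphi\|_*\|\psi\|_*$.

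For part 2, the antisymmetry of $J_f$ and (1) give
$$R_f(\psi)=\iint[J_f(Tx,Ty)-J_f(x,y)](\psi(x)-\psi(y))+O(r\|f\|_{C^3}\|\psi\|).\tag{4}$$
The bracket vanishes for $|xy|>2r$. By (2) it is at most $Cr^{-d-1}(\theta|\nabla f(x)|+r\|f\|_{C^2})$ in absolute value. Apply Cauchy–Schwarz and Lemma 3.1.

For part 3, the symmetry of $\Phi=\Phi_{fg}$ gives
$$\mathcal E(\bar f,\bar g)=\iint\square\Phi+2\iint\Phi(Tx,y)-\iint\Phi(x,y).$$
By (1), the last two terms add up to $\langle\Delta g,\bar f\rangle$ within the stated error. The final bound follows from (2) and (3). □

### 3.2 The Tilt of an Eigenspace

Put $\alpha=1/(2d+4)$.

**Lemma 3.3.** *Let $\|\psi\|_*\le C$ and $\lambda'\in\mathcal I_\lambda$. Suppose that every smooth $g\perp E$ satisfies*
$$|\langle(\Delta-\lambda')g,\psi\rangle|\le\delta\|g\|_{H^1}+Cr\|g\|_{C^3}.$$
*Then, for all $\Lambda\ge0$,*
$$\|1_{[\Lambda,\infty)}(\Delta)(I-P)\psi\|\le C'\big(\delta(1+\Lambda)^{-1/2}+r^\alpha\big).$$

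*Proof.* Let $\Pi$ be the spectral projector of $\Delta$ for $[\Lambda,r^{-2\alpha}]\setminus\{\lambda\}$, and take $g=(\Delta-\lambda')^{-1}\Pi\psi$. The left side of the hypothesis is $\|\Pi\psi\|^2$. We have $\|g\|_{H^1}\le C(1+\Lambda)^{-1/2}\|\Pi\psi\|$, and Sobolev embedding gives
$$\|g\|_{C^3}\le C\|g\|_{H^{d+4}}\le Cr^{-1/2}\|\Pi\psi\|.$$
This bounds $\Pi\psi$. By Lemma 3.1, the part of $\psi$ above $r^{-2\alpha}$ is $O(r^\alpha)$. □

**Proposition 3.4.** *The space $E_T$ has dimension $m$, and its eigenvalues are $\lambda+O(\theta^2+r)$. It is the graph $\{u+Bu:u\in E\}$ of a linear map $B:E\to E^\perp$ satisfying*
$$\|1_{[\Lambda,\infty)}(\Delta)B\|\le C\big(\theta^2(1+\Lambda)^{-1/2}+r^\alpha\big)\qquad(\Lambda\ge0).\tag{5}$$
*For a unit vector $u\in E$, put $e=Q\bar u-\bar u$. Then $\|e\|_*\le C(\theta+r)$, and every smooth $g\perp E$ satisfies*
$$\langle(\Delta-\lambda)g,Q\bar u\rangle=\lambda\langle nu,g\rangle-R_g(\bar u)-R_g(e)+O(\theta^3\|g\|+r\|g\|_{C^3}).\tag{6}$$

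*Proof.* For $s\ge0$ outside $\mathcal I_\lambda$ we have $|s-\lambda|\ge c(1+s)$. The spectral theorem therefore gives
$$\|(I-Q)\varphi\|_*\le C\sup_{\|\psi\|_*\le1}|\mathcal E_\lambda(\varphi,\psi)|.\tag{7}$$
Taking $\varphi=\bar u$ and using Lemma 3.2 bounds $e$. In particular $\dim E_T\ge m$.

Conversely, let $\psi\in E_T$ be a normalized eigenvector with eigenvalue $\lambda'$. Testing its equation against $\bar g$ verifies the hypothesis of Lemma 3.3 with $\delta=C\theta$. Hence $\psi$ is within $C(\theta+r^\alpha)$ of $E$. Since $E$ cannot contain $m+1$ almost orthonormal vectors, $\dim E_T=m$. Thus $u\mapsto Q\bar u$ is onto $E_T$, and $E_T$ is a graph with $\|B\|\le C(\theta+r)$.

For unit vectors $u,u'\in E$, Lemma 3.2 gives
$$\mathcal E_\lambda(Q\bar u,Q\bar u')=\mathcal E_\lambda(\bar u,\bar u')-\mathcal E_\lambda(e,e')=O(\theta^2+r).$$
So $A-\lambda$ has norm $O(\theta^2+r)$ on $E_T$. As $E_T$ is within angle $O(\theta+r)$ of $E$ and $g\perp E$,
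$$\mathcal E_\lambda(Q\bar u,\bar g)=\mathcal N((A-\lambda)Q\bar u,\bar g)=O(\theta^3\|g\|+r\|g\|_{C^1}).$$
The left side also equals
$$\langle(\Delta-\lambda)g,Q\bar u\rangle+R_g(\bar u+e)-\lambda\langle nQ\bar u,g\rangle+O(r\|g\|_{C^1}).$$
This proves (6). By Lemma 3.2, the right side of (6) is $O(\theta^2\|g\|_{H^1}+r\|g\|_{C^3})$. Lemma 3.3 now gives (5). □

### 3.3 Convergence

Define the *transfer map* $Z_i:E\to E$ by
$$Q_{i+1}(I+B_i)=(I+B_{i+1})Z_i.$$
With $u_j=Pw_j^{i_0}$, the cascade is
$$w_j^i=(I+B_i)Z_{i-1}\cdots Z_{i_0}u_j.\tag{8}$$
In what follows, functions such as $n_i$ act by multiplication.

**Lemma 3.5.** *We have*
$$Z_i=I-(B_{i+1}^*+Pn_{i+1})(B_{i+1}-B_i)+O(\theta_i^6+r_i^\alpha).$$
*In particular, $\|Z_i-I\|\le C(\theta_i^4+r_i^\alpha)$.*

*Proof.* Use primes for level $i+1$, and put $\epsilon=\theta^2+r^\alpha$. For unit vectors $u,v\in E$ let $y=Zu-u$. The definition of $Z$ says that
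$$\mathcal N'\big((I+B')y+(B'-B)u,\ (I+B')v\big)=0.$$
By Lemma 3.1, the norms $\|\cdot\|_*$ at consecutive levels are comparable. Both arguments above therefore have bounded norm. Apply part 1 of Lemma 3.2, and recall that $B$ and $B'$ map into $E^\perp$. This yields
$$\langle y,v\rangle+\langle(B'-B)u,\ B'v+n'v\rangle=O(\epsilon\|y\|+\epsilon^3+r).$$
Hence $\|y\|\le C(\epsilon^2+r)$, and the formula follows. □

**Theorem 1.** *Suppose $\sum\theta_i^4<\infty$. On every cover tree, the double cascade converges to a basis $w_1^\infty,\dots,w_m^\infty$ of $E$, and*
$$\|w_j^i-w_j^\infty\|\le C\Big(\theta_i^2+\sum_{l\ge i}\theta_l^4+r_i^\alpha\Big)\|w_j^{i_0}\|.$$

*Proof.* By Lemma 3.5, the numbers $\|Z_i-I\|$ are summable, and they are at most $1/2$ for $i\ge i_0$. The product in (8) therefore converges to an invertible map, with error bounded by a constant times the tail of that sum. Combine this with (5) for $\Lambda=0$. □

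## 4 Steering the Cascade

From now on $\lambda>0$, and all trees are those of Example 1.

### 4.1 Prescribing the Tilt

In this subsection, limits are taken along an arbitrary sequence of levels with
$$\theta\to0,\qquad r^\alpha\le\theta^5.\tag{9}$$
The signs at preceding levels are arbitrary, so the limits are uniform in those signs.

The free signs let us prescribe the average displacement of the representatives.

**Lemma 4.1.** *There is $c_0>0$ with the following property. Let $V$ be a vector field, depending on the level, with $|V|\le c_0$ and Lipschitz constant $O(1/r)$. The free signs can be chosen so that $v-V\rightharpoonup0$ weakly in $L^2_{\rm loc}$, in $r$-coordinates at any sequence of base points.*

*Proof.* Group the cells into dyadic blocks of side comparable to $\sqrt\theta\,r$. The number of cells per block tends to infinity. In its chart, a cell of sign $\varepsilon$ has mean displacement $h\varepsilon/(6h_0)$.

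The forced signs cancel in pairs, and at least half of all signs are free. The mean sign on a block can thus approximate any point of $[-\frac12,\frac12]^d$. For small $c_0$ we can make $v-V$ have mean $o(1)$ on every block. The claim follows because $v-V$ is bounded and the blocks have vanishing diameter in $r$-coordinates. □

Only this average matters at second order.

**Lemma 4.2.** *In $r$-coordinates, let $\Omega,\Omega'$ be uniformly bounded sets with $1_\Omega v\rightharpoonup V$ and $1_{\Omega'}v\rightharpoonup V'$ in $L^2$, where $V$ is smooth. If $\Psi$ is a polynomial times $K$, then*
$$\theta^{-2}\int_\Omega\int_{\Omega'}\square\Psi\,dz'dz\longrightarrow\int(\operatorname{div}V)(\Psi*\operatorname{div}V')\,dz.$$

*Proof.* Fix $s\in(0,1)$ and let $T^sz=z+s\theta v(z)$. Replace $T$ by $T^s$, one variable at a time. Each replacement adds a mixed difference with one step of size $O((1-s)\theta)$ and one of size $O(\theta)$. As in (3), the left side changes by $O(1-s)$.

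Define the flux $\phi=\int_0^s(T^t)_\#(1_\Omega v\,dz)\,dt$, and define $\phi'$ likewise from $\Omega'$. Then
$$(T^s)_\#1_\Omega-1_\Omega=-\theta\operatorname{div}\phi.$$
On each cell, $T^t$ is a homothety of ratio $1-t$ about the representative. By separation, the images of the cells have bounded overlap. Thus $|\phi|\le C(1-s)^{-d}$, and testing against continuous functions shows $\phi\rightharpoonup sV$. The supports are bounded, so $\hat\phi\to s\hat V$ locally uniformly. The same holds for $\phi'$.

With $T^s$ in place of $T$, the left side equals
$$(2\pi)^{-d}\int\hat\Psi(\xi)\,(\xi\cdot\hat\phi')\,\overline{(\xi\cdot\hat\phi)}\,d\xi.$$
Each second derivative of $\Psi$ is an integrable function plus a smooth multiple of surface measure on the unit sphere. Since $d\ge2$, it follows that $|\xi|^2\hat\Psi(\xi)\to0$ at infinity. High frequencies are therefore uniformly negligible, and the integral tends to $s^2$ times the claimed limit. Let $s\to1$. □

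We assemble $V$ from small, well separated pieces. For a real radial $\omega\in C_c^\infty(\mathbb R^d)$, put $q=\omega-K*\omega$. This function is radial with integral zero, so $q=-\operatorname{div}V_\omega$ for a smooth, compactly supported field $V_\omega$. Define $\beta(\omega)$ and, using rotation invariance, $\kappa(\omega)$ by
$$\beta(\omega)=\int q\,(K*q),\qquad \sigma\kappa(\omega)\,p\cdot p'=\int q\,(\Psi_{pp'}*q)-2\int(\Psi_p*\omega)(\Psi_{p'}*q).\tag{10}$$
These numbers will measure the changes in mass and conductivity caused by one piece.

**Lemma 4.3.** *The vectors $(\kappa(\omega),\beta(\omega))$ span $\mathbb R^2$.*

*Proof.* Let $F=\hat K$, and let $\nabla^2$ be the Euclidean Laplacian. Up to nonzero constants, $\beta$ and $\kappa$ are the integrals of $|\hat\omega|^2$ against the bounded radial functions
$$(1-F)^2F\qquad\text{and}\qquad(1-F)\big[(1-F)\nabla^2F+2\nabla F\cdot\nabla F\big].$$
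If the lemma failed, density of the $\omega$ in radial $L^2$ would give a constant $c$ with
$$(1-F)(\nabla^2F+cF)+2\nabla F\cdot\nabla F=0.$$
Near zero $F=1-\sigma|\xi|^2/2+O(|\xi|^4)$, which forces $c=\sigma(d-4)$.

The function $F$ is entire, so the identity also holds at $\xi=\mathrm it e_1$. As $t\to\infty$, the normalized measures $Ke^{tz_1}dz$ concentrate at $e_1$. Hence $F\to\infty$, while $\nabla^2F/F$ and $\nabla F\cdot\nabla F/F^2$ tend to $-1$. This forces $c=-1$. But $\sigma(4-d)=1$ is impossible, because $\sigma<1/d$ and $d\ge2$. □

Let $G$ be the inverse of $\Delta-\lambda$ on $E^\perp$, extended by zero on $E$.

**Proposition 4.4.** *There are constants $b_0>0$ and $\beta_0$ such that, for every smooth $b$ with $\|b\|_\infty\le b_0$, the free signs can be chosen so that*
$$\theta^{-2}n\rightharpoonup\beta_0+b\quad\text{weak-}*\text{ in }L^\infty,\qquad\theta^{-2}B\to\lambda Gb|_E\quad\text{in norm}.$$
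*The convergence is uniform over the multiples $tb$, $0\le t\le1$.*

We say that such a level has *control* $b$.

*Proof. Step 1: the construction.* By Lemma 4.3, choose $\omega^1,\omega^2$ and real $\eta_1,\eta_2$ with
$$\sum_l\eta_l\kappa(\omega^l)=0,\qquad\sum_l\eta_l\beta(\omega^l)=1.$$
Let $B(0,R_0)$ contain the supports of the $\omega^l$ and $V_{\omega^l}$. Put $z_1=-z_2=(R_0+2)e_1$ and $L=4R_0+12$.

Take a maximal $Lr$-separated set $\{y_j\}\subset\mathcal M$. Its Voronoi regions satisfy $B(y_j,Lr/2)\subset U_j\subset B(y_j,Lr)$. In $r$-coordinates at $y_j$ set
$$\omega_j=\sum_{l=1}^2a_{jl}\,\omega^l(\cdot-z_l),\qquad a_{jl}^2=r^{-d}\,\mathrm{vol}(U_j)\,(\eta_0+\eta_lb(y_j)).$$
Let $V_j$ be the same combination of the fields $V_{\omega^l}$, and let $q_j=-\operatorname{div}V_j=\omega_j-K*\omega_j$. Choose $\eta_0>0$ small and then $b_0$ small, so that the $a_{jl}$ are real and $V=\sum V_j$ satisfies $|V|\le c_0$. Choose the signs by Lemma 4.1.

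Along any sequence of regions we may pass to a subsequence on which, in $r$-coordinates, the $a_{jl}$ and the nearby Voronoi centers converge and $V$ converges locally uniformly. Then $1_{U_j}$ converges in $L^1$, so $1_{U_j}v-V_j\rightharpoonup0$. The local limits below are consequently uniform in $j$. The two translates in $\omega_j$ are far enough apart that no cross terms occur in integrals of the form (10).

*Step 2: the quadratic terms.* Fix smooth $f,g$. Write $p_j=\nabla f(y_j)$, $p'_j=\nabla g(y_j)$ and $\nu_j=r^d\rho(y_j)^2$. Apply (2) and Lemma 4.2 with $\Omega=U_j$ and $\Omega'=B(0,L+3)$. We obtain
$$\theta^{-2}\langle n,f\rangle=\sum_j\nu_jf(y_j)\int q_j(K*q_j)+o(1)\longrightarrow\langle\beta_0+b,f\rangle,$$
where $\beta_0=\eta_0\sum_l\beta(\omega^l)$. Since $\theta^{-2}n$ is bounded, this proves the first claim. In the same way, part 3 of Lemma 3.2 gives
$$R_g(\bar f)=\frac{\theta^2}\sigma\sum_j\nu_j\int q_j(\Psi_{p_jp_j'}*q_j)+o(\theta^2).\tag{11}$$

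*Step 3: the residual.* We claim that
$$R_f(\psi)=\ell_f(\psi)+o(\theta)\|\psi\|_*,\qquad\ell_f(\psi)=\frac{2\theta}{\sigma r}\sum_j\nu_j\int\psi\,(\Psi_{p_j}*q_j)\,dz.\tag{12}$$
Let $c_j$ be the mean of $\psi$ on $U_j$. Cauchy–Schwarz and Lemma 3.1 give
$$\sum_j\int_{B(y_j,(L+2)r)}|\psi-c_j|\le Cr\|\psi\|_*.\tag{13}$$

Split the bracket in (4) into $\square J_f$ and two first differences. By (2), (3) and $\int\varpi^2\le C\theta$, the mixed difference contributes $O(\theta^{3/2})\|\psi\|_*$. By antisymmetry, the first differences together contribute
$$2\iint[J_f(x,Ty)-J_f(x,y)](\psi(x)-\psi(y)).$$
This bracket has integral $O(r)$ in $x$, by (1). We may therefore replace $\psi(y)$ by $c_j$ for $y\in U_j$, at a cost of $O(r)\|\psi\|$.

Now use (2) at $y_j$ and integrate over $y\in U_j$. The integral that appears is
$$\begin{aligned}\int_{U_j}[\Psi_{p_j}(z-Tz')-\Psi_{p_j}(z-z')]\,dz'&=-\theta\int_{U_j}\nabla\Psi_{p_j}(z-z')\cdot v(z')\,dz'+O(\theta^2)\\&=\theta(\Psi_{p_j}*q_j)(z)+o(\theta).\end{aligned}$$
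The last limit is uniform for bounded $z$, because the corresponding translates of $\nabla\Psi_{p_j}$ lie in a compact subset of $L^2$. Summing the errors with (13) proves (12). The constants $c_j$ drop out since $\int q_j=0$.

*Step 4: the corrector.* Let $\chi_f=\sum\chi_j$, where $\chi_j=-r\theta\,\Psi_{p_j}*\omega_j$ in $r$-coordinates at $y_j$. On $\mathcal M$ this function is $O(r\theta)$ and has Lipschitz constant $O(\theta)$.

In each $\mathcal E(\chi_j,\psi)$, replace the kernel and the measure by their flat versions. The rescaled kernel changes by $O(\theta)$, so (13) bounds the total error by $O(\theta^2)\|\psi\|_*$. Thus
$$\begin{aligned}\mathcal E(\chi_f,\psi)&=\frac2{\sigma r^2}\sum_j\nu_j\int\psi\,(\chi_j-K*\chi_j)\,dz+O(\theta^2)\|\psi\|_*\\&=-\ell_f(\psi)+O(\theta^2)\|\psi\|_*.\end{aligned}$$

Take $f=u$, a unit vector in $E$. By (12) and Lemma 3.2, $\mathcal E_\lambda(\bar u+\chi_u,\psi)=o(\theta)\|\psi\|_*$. Also $\|Q\chi_u\|_*\le C\|\chi_u\|=o(\theta)$. Inequality (7) therefore shows that $e=Q\bar u-\bar u$ satisfies $\|e-\chi_u\|_*=o(\theta)$. Hence
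$$R_g(e)=\ell_g(\chi_u)+o(\theta^2)=-\frac{2\theta^2}\sigma\sum_j\nu_j\int(\Psi_{p_j}*\omega_j)(\Psi_{p_j'}*q_j)+o(\theta^2).$$

*Step 5: the tilt.* Add the last identity to (11) and use (10). Since $\sum\eta_l\kappa(\omega^l)=0$,
$$\theta^{-2}\big(R_g(\bar u)+R_g(e)\big)\longrightarrow\eta_0\sum_l\kappa(\omega^l)\,\langle\nabla u,\nabla g\rangle.$$
This limit vanishes for $g\perp E$. Equation (6) now gives
$$\theta^{-2}\langle(\Delta-\lambda)g,Q\bar u\rangle\to\lambda\langle bu,g\rangle.$$
Since $PQ\bar u\to u$, the vectors $\theta^{-2}Bu$ converge weakly to $\lambda G(bu)$. By (5) and (9) they are precompact in $L^2$, so they converge in norm. The argument is unchanged if $b$ is multiplied by a convergent sequence in $[0,1]$, which gives the uniformity. □

### 4.2 Loops of Eigenspaces

Put $H=\lambda\Delta G^2$. This is a nonnegative classical pseudodifferential operator with principal symbol $\lambda|\xi|^{-2}$. For smooth $b,b'$ define
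$$X(b,b')=P(b'Hb-bHb-b'Hb')|_E.$$

**Lemma 4.5.** *Fix smooth $b,b'$ bounded by $b_0$, and let $\tau=\min(\theta_{i+1}^2,\theta_{i+2}^2)$. Give levels $i,\dots,i+3$ the controls $0$, $\tau\theta_{i+1}^{-2}b$, $\tau\theta_{i+2}^{-2}b'$ and $0$. Then, as $\theta_i\to0$,*
$$Z_{i+2}Z_{i+1}Z_i=I+\tau^2X(b,b')+o(\tau^2)+O(r_i^{4\alpha/5}),$$
*uniformly in $r_i$ and in the earlier signs.*

*Proof.* If one of the four levels violates $r^\alpha\le\theta^5$, then $\theta_i^4=O(r_i^{4\alpha/5})$ and Lemma 3.5 gives the claim.

Otherwise Prop. 4.4 applies. In Lemma 3.5, the weak convergence of $\theta^{-2}n$ suffices, because it is paired with a strongly convergent factor. The constant $\beta_0$ contributes nothing, as $PG=0$. Since $(\lambda G+I)\lambda G=H$, the three transfer maps are, up to $o(\tau^2)$,
$$I-\tau^2PbHb,\qquad I-\tau^2Pb'H(b'-b),\qquad I.$$
Multiplying them proves the lemma. □

We next show that these loops move the basis in every direction. Let $\varphi_1,\dots,\varphi_m$ be an orthonormal basis of $E$. For a real matrix $S$, define the operator $\mathcal A_S=\sum S_{jl}\,\varphi_jH\varphi_l$ on $L^2$.

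**Lemma 4.6.** *If $\operatorname{tr}S=0$ and $\mathcal A_S$ is self-adjoint and nonnegative, then $S=0$. This remains true if a smoothing operator is added to $H$.*

*Proof.* Suppose $S\ne0$, and put $s(x,y)=\sum S_{jl}\varphi_j(x)\varphi_l(y)$. A nonzero eigenfunction on a connected manifold vanishes only to finite order [1]. Hence there is a least $k$ such that, for some $x$, the function $s(x,\cdot)$ has a nonzero Taylor term $p_x$ of degree $k$ at $x$. Since $s(x,\cdot)$ is an eigenfunction, $p_x$ is a harmonic polynomial in normal coordinates.

The Schwartz kernel of $\mathcal A_S$ is $s$ times the kernel of $H$. The expansion of an amplitude into a symbol [15, §3] shows that $\mathcal A_S$ has order $-2-k$, with principal symbol
$$\lambda\,p_x(-\mathrm i\partial_\xi)|\xi|^{-2}=\lambda(2\mathrm i)^kk!\,p_x(\xi)|\xi|^{-2-2k}.$$
Here we used Hobson's identity $p(\partial)f(|\xi|^2)=2^kf^{(k)}(|\xi|^2)p(\xi)$, valid for harmonic $p$ homogeneous of degree $k$.

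A nonnegative operator has a nonnegative principal symbol. For $k\ge1$ this is impossible, since $p_x$ has mean zero on the unit sphere. For $k=0$, the function $s(x,x)$ is nonnegative and not identically zero. This contradicts $\int s(x,x)\rho^2d\mathrm{vol}=\operatorname{tr}S=0$. □

**Proposition 4.7.** *There are finitely many maps $X_l=X(b_l,b_l')$, with $b_l,b_l'$ bounded by $b_0$, whose traces are negative and whose traceless parts generate $\mathfrak{sl}(E)$ as a convex cone.*

*Proof.* Suppose that the traceless parts of all the $X(b,b')$ generate a proper cone. It lies in a half-space, so some traceless $S\ne0$ satisfies
$$\langle\mathcal A_Sb,b'\rangle\le\langle\mathcal A_Sb,b\rangle+\langle\mathcal A_Sb',b'\rangle\qquad\text{for all }b,b'.$$
Taking $b'=0$ gives $\mathcal A_{S+S^{\mathsf T}}\ge0$, so $S+S^{\mathsf T}=0$ by Lemma 4.6. The right side then vanishes identically. Replacing $b$ by $-b$ gives $\mathcal A_S=0$. Lemma 4.6 now gives $S=0$, a contradiction.

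The cone is therefore all of $\mathfrak{sl}(E)$, and finitely many nonzero $X(b,b')$ generate it. If $m=1$, take any nonzero $X(b,0)$; one exists because $\varphi_1H\varphi_1\neq0$. Scaling each pair $(b,b')$ gives the bound $b_0$. Finally, in Hilbert–Schmidt norms,
$$\operatorname{tr}X(b,b')\le-\tfrac12\big(\|H^{1/2}bP\|_{HS}^2+\|H^{1/2}b'P\|_{HS}^2\big),$$
which is negative whenever $X(b,b')\ne0$. □

### 4.3 Divergent Schedules

The errors in Lemma 4.5 need not be summable. We correct them by choosing each loop according to the current position.

**Lemma 4.8.** *Let $\mathcal G$ be $SL(E)$ or $SO(E)$, and let finitely many $Y_l$ generate its Lie algebra as a convex cone. Let $s_k,e_k>0$ satisfy $s_k\to0$, $\sum s_k=\infty$ and $\sum e_k<\infty$. Suppose that choosing $l$ at step $k$ moves $g_k\in\mathcal G$ to $g_{k+1}\in\mathcal G$, where*
$$g_{k+1}g_k^{-1}=I+s_kY_l+o(s_k)+O(e_k)$$
*uniformly in all choices. Then for every smooth $\gamma:[0,\infty)\to\mathcal G$ there are choices, and times $t_k\uparrow\infty$ with $t_{k+1}-t_k\to0$, such that $g_k\gamma(t_k)^{-1}\to I$.*

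*Proof.* We may assume that $\mathcal G$ is nontrivial. Give it a right-invariant Riemannian metric, which is complete. There is $c>0$ such that each unit vector $\zeta$ of the Lie algebra satisfies $\langle Y_l,\zeta\rangle\ge c$ for some $l$. Fix $\Lambda$ so large that this inequality implies $|Y_l-\Lambda\zeta|\le\Lambda-c/2$.

Choose $t_k$ so that $t+\operatorname{length}(\gamma|_{[0,t]})$ increases by $cs_k/4$ at step $k$. Put $\delta_k=\operatorname{dist}(g_k,\gamma(t_k))$.

If $\delta_k\ge\Lambda s_k$, let $\zeta g_k$ be the initial unit velocity of a shortest path to $\gamma(t_k)$, and choose $l$ as above. Comparing $g_{k+1}$ with the point at distance $\Lambda s_k$ along this path gives
$$\operatorname{dist}(g_{k+1},\gamma(t_k))\le\delta_k-cs_k/2+o(s_k)+O(e_k).$$
If $\delta_k<\Lambda s_k$, choose any $l$. In both cases, for large $k$,
$$\delta_{k+1}\le\max(\delta_k-cs_k/8,\ Cs_k)+Ce_k.$$
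Iterating and using $\sum s_k=\infty$, we find for all large $k$ that
$$\limsup_j\delta_j\le C\sup_{j\ge k}s_j+C\sum_{j\ge k}e_j.$$
Thus $\delta_k\to0$. □

**Theorem 2.** *Let $\lambda>0$, and suppose that $\theta_i\to0$ and $\sum\theta_i^4=\infty$. Fix a signed dyadic tree down to level $i_0$ and a basis $(w_j^{i_0})$ of $E_{i_0}$, and put $u_j=Pw_j^{i_0}$. For every smooth path $\gamma:[0,\infty)\to SL(E)$, the remaining signs can be chosen so that*
$$\|w_j^i-c_i\,\gamma(t_i)u_j\|=o(\|w_j^i\|),\qquad j=1,\dots,m.$$
*Here $c_i>0$ tends to zero, and the times $t_i$ are nondecreasing, with $t_i\to\infty$ and $t_{i+1}-t_i\to0$.*

*Proof.* Give control $0$ to the levels $i_k=i_0+1+3k$. Between $i_k$ and $i_{k+1}$, run one of the loops of Prop. 4.7, as in Lemma 4.5. Its parameter $s_k=\tau^2$ is comparable to $\theta_{i_k}^4$, so $\sum s_k=\infty$. The errors $e_k=r_{i_k}^{4\alpha/5}$ are summable.

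Write $Z_{i-1}\cdots Z_{i_0}=c_ig^{(i)}$ with $c_i>0$ and $g^{(i)}\in SL(E)$. Lemma 4.8 applies to $g_k=g^{(i_k)}$, with $Y_l$ the traceless part of $X_l$. Since $Z_i\to I$ and $B_i\to0$, formula (8) gives the stated approximation at every level, with $t_i$ held constant during each loop.

The traces of the $X_l$ are negative. For large $k$, loop $k$ therefore changes $\log c_i$ by at most $-cs_k+Ce_k$. Hence $c_i\to0$. □

**Corollary 1.** *Let $\lambda>0$ and $\theta_i\to0$. Then $E_i\to E$ on every cover tree. The double cascade converges to a basis of $E$ on every cover tree if and only if $\sum\theta_i^4<\infty$. If the number of neighbors per vertex is comparable to $(\log|C_i|)^s$, this condition is $s>d/4$.*

*If the series diverges and $m\ge2$, each of the following occurs on some tree for the normalized vectors $w_j^i/\|w_j^i\|$:*

1. *They converge to any prescribed basis of unit vectors with the orientation of $(u_j)$.*
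2. *They all converge to one prescribed unit eigenfunction.*
3. *The basis makes infinitely many full turns and has no limit.*

*Proof.* The eigenspaces converge by (5). The equivalence follows from Thm. 1 and from Thm. 2 with constant $\gamma$, for which all the vectors tend to zero. By the cover and separation properties, $|C_i|\asymp2^{id}$ and each vertex has $\asymp\theta_i^{-d}$ neighbors. The stated neighbor count thus means $\theta_i\asymp i^{-s/d}$.

For case 1, take a suitable constant $\gamma$. For case 2, first map all $u_j$ to vectors having positive inner product with the target, and then stretch indefinitely in the target direction. For case 3, take a circle of rotations. □

One might hope to avoid these outcomes by keeping the basis orthonormal. In *Procrustes alignment*, each projected basis is replaced by the nearest $\mathcal N$-orthonormal basis.

**Corollary 2.** *Let $m\ge2$ and $\theta_i\to0$. Sequential Procrustes alignment converges on every cover tree if and only if $\sum\theta_i^4<\infty$. If the series diverges, the aligned basis can be made to follow any smooth path in $SO(E)$.*

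*Proof.* Let $I+S_i$ be the positive square root of the Gram operator of $I+B_i:E\to(E_i,\mathcal N_i)$. By Lemma 3.2 and (5),
$$S_i=\tfrac12Pn_i|_E+O(\theta_i^4+r_i^\alpha).$$
In orthonormal coordinates, one alignment step is the orthogonal polar factor of $(I+S_{i+1})Z_i(I+S_i)^{-1}$. Up to $O(r_i^\alpha)$, this matrix has symmetric part $I+O(\theta_i^2)$ and skew part $O(\theta_i^4)$. Its polar factor is therefore
$$I+\operatorname{skew}(Z_i-S_{i+1}S_i)+O(\theta_i^6+r_i^\alpha).$$
The product of these factors converges when $\sum\theta_i^4<\infty$.

Now consider a loop of Lemma 4.5. By Prop. 4.4, the $S_i$ are, to leading order, scalars plus $0$, $\frac\tau2Pb$, $\frac\tau2Pb'$ and $0$. So Lemma 4.5 holds for the polar factors, with $X(b,b')$ replaced by
$$\operatorname{skew}\big(Pb'(H-\tfrac14P)b|_E\big).$$
These maps are closed under negation. An antisymmetric $S$ orthogonal to all of them would satisfy $\mathcal A_S=0$, with $H-\frac14P$ in place of $H$. By Lemma 4.6 they span $\mathfrak{so}(E)$, and Lemma 4.8 applies with $\mathcal G=SO(E)$. □

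**Remark 1.** The construction in [14] keeps $\theta_i$ constant. Since Prop. 4.4 and Lemma 4.5 are uniform, they also apply at deep levels to every sufficiently small constant $\theta$. Repeat one loop with $X(b,0)\ne0$. The tilts at controls $b$ and $0$ differ by at least $c\theta^2$, and each late loop has determinant at most $1-c\theta^4$. On the resulting tree the eigenspaces do not converge, and the volume spanned by the cascaded vectors decays exponentially.

## 5 Discussion and Conclusion

Consistent eigenspaces require only $\theta_i\to0$, whereas a guarantee of consistent cascaded bases requires $\sum\theta_i^4<\infty$. The extra cost is modest: on a surface, $(\log N)^{1/2+\epsilon}$ neighbors per vertex suffice. The fourth power also means that distortion accumulates slowly, which is consistent with the stable bases observed over a few levels in [14].

Our results concern the limit of infinite data on closed manifolds of dimension at least two, and the converse concerns the worst choice of representatives. We have not treated boundaries, fractal data or mapper graphs. We also do not know the threshold for randomly built cover trees, where the displacements of the representatives may cancel.
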